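# On-Demand AoI Scheduling of Energy Harvesting Sensors: A Constant Factor for Every Network and an Asymptotic Approximation Scheme for Large Age Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node answers user requests either from its cache or by polling energy harvesting sensors, at most $M$ of which may transmit per slot. Requests and energy arrivals are independent Bernoulli processes, links are error-free, and battery levels are known. Existing guarantees for this problem are additive and require the number of sensors and $M$ to grow together. We give a multiplicative guarantee for every finite network. Let $A^\star$ be the minimum average age of information (AoI) per request. If the age cap is at least the mean time between requests of each sensor, a policy computable in polynomial time achieves $(1+\varepsilon)A^\star+C\varepsilon^{-19}$, where $C$ is an absolute constant. For an arbitrary cap, it achieves $(2+\varepsilon)A^\star+C\varepsilon^{-19}$. In particular, the problem has a constant-factor approximation whose factor depends on no network parameter. In contrast, the usual time-average relaxation, and truncation of its solution, can each be off by a factor linear in the number of sensors.

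## I. Introduction

In many Internet of Things networks, freshness matters only when a user asks for a measurement. Hatami, Leinonen, Chen, Pappas, and Codreanu [1] formulated the resulting *on-demand AoI* problem for $K$ energy harvesting (EH) sensors that share a per-slot transmission budget $M$. Their exact algorithm takes time exponential in $K$. For their low-complexity relax-then-truncate policy, they state an additive gap of order $\Delta^{\max}/(\Gamma\sqrt K)$. Here $\Delta^{\max}$ is the age cap, and $\Gamma=M/K$ is held fixed.

A designer has one particular network, and wants a tractable policy that is close to the best policy for that network. For conventional AoI without batteries, such guarantees are known [2]. On-demand AoI is harder, because a well-provisioned network answers almost every request with a fresh sample. Its cost comes from rare events: an empty battery, or more than $M$ sensors requested at once. Mishandling even a small fixed fraction of the requests can then increase the cost by an unbounded factor.

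We show that a guarantee relative to the optimum is nevertheless possible for every network in the model of [1].

### A. Contributions

Let $A^\star\ge1$ be the optimal average age per request, and let $\rho_k$ be the mean number of requests per slot for sensor $k$.

- **Approximation scheme.** If $\rho_k\Delta^{\max}\ge1$ for all $k$, we compute a policy with age at most $(1+\varepsilon)A^\star+O(\varepsilon^{-19})$. A suitable $\varepsilon$ gives $A^\star+O((A^\star)^{19/20})$. The constants are absolute, and the running time is polynomial in the network parameters and $1/\varepsilon$.
- **Every network.** Without the condition on the cap, the bound is $(2+\varepsilon)A^\star+O(\varepsilon^{-19})$. To our knowledge, this gives the first bounded approximation ratio for the problem.
- **Limits of the time-average relaxation.** Its value can be smaller than $A^\star$ by a factor $\Omega(K)$. Policies that poll only requested sensors can be worse than $A^\star$ by a factor $\Omega(K)$.
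- **Structure.** We prove the battery threshold structure of the per-sensor policies that was observed numerically in [1].

Our constants are large and have not been optimized. The additive term does not vanish, so the ratio is shown to approach one only when the cap condition holds and $A^\star\to\infty$.

### B. Related Work

On-demand AoI was studied for decoupled sensors in [3], and query AoI [4] is closely related. Relaxation followed by truncation appears in [5] and [1], and under partial battery knowledge in [6]. A Whittle index policy for query AoI without batteries is developed in [7]. These works do not bound the ratio to the optimum uniformly over finite networks with a transmission budget.

For general weakly coupled Markov decision processes (MDPs), the additive gap is $O(1/\sqrt K)$ for heterogeneous arms under a mixing assumption [8]. It is $O(1/K)$ for homogeneous arms under non-degeneracy and stability assumptions [9]. Both results use budgets proportional to $K$. Ratios valid at every size are known for conventional AoI [2], data broadcast [10], and certain reward-maximizing restless bandits [11]. Those models do not cover finite batteries together with same-slot service of random requests.

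We borrow three ideas. The first is to constrain service rates by the arrivals available in a slot. This goes back to Border [12], and its Poisson form is used in online matching [13], [14]. The second is to let real arms follow independent simulated arms, as in Follow-the-Virtual-Advice [15]. The third is the monotonicity of age thresholds in the battery level, known for a single continuous-time sensor without requests [16], [17].

Our new ingredients are a bound on the price of bandwidth, a proof that the energy saved in rare collisions can be ignored under the cap condition, and a contention rule that keeps simulated sensors exactly independent while real ones collide.

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1], with $K$ sensors and $N$ users. The number $r_k(t)$ of requests for sensor $k$ in slot $t$ is a sum of $N$ independent Bernoulli variables, one per user. Requests are independent across sensors and i.i.d. over slots. Put $\rho_k=\mathbb E r_k(t)>0$ and $\Lambda=\sum_k\rho_k$.

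After seeing the requests, battery levels, and ages, the edge node chooses transmissions $d_k(t)\in\{0,1\}$ with $\sum_kd_k(t)\le M$, where $1\le M\le K$.

### B. Energy Harvesting Sensors

Energy arrivals $e_k(t)$ are independent Bernoulli variables with mean $\lambda_k>0$. A transmission requires $b_k(t)\ge1$, and
$$b_k(t+1)=\min\{b_k(t)+e_k(t)-d_k(t),\,B_k\}.$$
We may assume that $e_k(t)$ is observed after slot $t$. Indeed, when the battery levels do not reveal it, it has no effect on the system, and the edge node can draw it itself.

### C. On-Demand Age of Information

The age of sensor $k$ becomes one after a transmission. Otherwise it grows by one, up to $\Delta^{\max}\ge2$. A request in slot $t$ is charged the age at the start of slot $t+1$.

Put $D=\Delta^{\max}-1$. From now on, $\Delta_k(t)$ denotes the age capped at $D$, and $\Delta^+=\min\{\Delta+1,D\}$. A request is then charged exactly $1+(1-d_k(t))\Delta_k(t)$.

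### D. Problem Formulation

The *excess cost* and the *age per request* of a policy $\pi$ are
$$X_\pi=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\mathbb E\big[r_k(t)(1-d_k(t))\Delta_k(t)\big],\qquad A_\pi=1+\frac{X_\pi}{\Lambda}.$$
Problem (**P1**) is to minimize $A_\pi$ over causal policies. Let $A^\star$ and $X^\star$ be the minima over policies and initial states. The objective of [1] is $\Lambda A_\pi/(NK)$, so approximation ratios are the same for both objectives.

Since $\Delta(t+1)\le1+(1-d)\Delta(t)$ and $b(t+1)\le b(t)+e-d$, every stationary single-sensor process satisfies
$$\mathbb E[d\Delta]\le1,\qquad \mathbb E d\le\lambda. \tag{1}$$

Throughout, $\gamma=1$ if $\rho_k\Delta^{\max}\ge1$ for all $k$, and $\gamma=2$ otherwise. All constants in $O(\cdot)$ are absolute. We drop the index $k$ when one sensor is considered. Except on ages, $x^+$ means $\max\{x,0\}$.

## III. Linear Programming Model and Its Structure

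Let $1/\varepsilon$ be a sufficiently large integer, and set
$$\eta=\varepsilon^3,\qquad n=\varepsilon^{-12},\qquad \sigma=\varepsilon\lceil\sqrt M\rceil .$$
Sensor $k$ is *light* if $\rho_k\le\varepsilon^{16}$, and *heavy* otherwise. Put $p_k=\Pr(r_k\ge1)$ for light sensors and $p_k=0$ for heavy ones. Put $w_k=\rho_k-p_k$. For light sensors, $w_k\le\rho_k^2/2$ and $np_k\le\varepsilon^4$.

### A. Priority Classes

Define
$$H(u)=\Pr(\mathrm{Poi}(u)\ge M),\qquad \psi(u)=\int_0^uH=\mathbb E(\mathrm{Poi}(u)-M)^+ .$$
Thus $H(u)$ is the probability that Poisson traffic of intensity $u$ fills a slot.

Let $\beta_j=(1+\varepsilon)^{j-L}$ for $1\le j\le L$, where $L$ is the least integer for which $\beta_1\le\eta/(2D)$. Put $u_0=0$ and $u_L=\infty$. For $j<L$, find by bisection a rational $u_j$ with $\beta_j/(1+\varepsilon/2)\le H(u_j)\le\beta_j$. Class $j$ has *capacity* $\delta_j=u_j-u_{j-1}$, and
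$$H(u)\le\beta_j\le(1+2\varepsilon)H(u)+1/D\qquad\text{for }u\in[u_{j-1},u_j). \tag{2}$$

Class $j$ is *high* if $\beta_j<\eta$, and *low* if $\eta\le\beta_j<1$. Class $L$ means that the request is answered from the cache. We have
$$\delta_j\ge\varepsilon^4/4\ \text{ for low }j,\qquad\sum_{j\text{ high}}\delta_j\le M,\qquad\sum_{j\text{ low}}\delta_j\le\varepsilon^{-2}\sqrt M. \tag{3}$$
To see this, note that $H$ is the distribution function of a Gamma variable with mean and variance $M$, density at most one, and median below $M$. The density bound gives the first claim, and the median gives the second. The low classes occupy an interval that leaves probability at least $\eta/2$ on each side, so Chebyshev's inequality gives the third.

### B. Virtual Sensors

Virtual sensor $k$ has a state $(b,\Delta)$ with the dynamics of Section II. In each slot it receives a *virtual request* with probability $p_k$, and then picks an *option*.

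- Without a request, it either updates or idles.
- With a request, it picks a class $j$ and tosses a coin with success probability $1-\beta_j$. Under the *firm* option it updates regardless of the coin. Under the *soft* option it updates only on success. **Soft options are forbidden in high classes.**

An option in class $j$ thus has update probability $\alpha\in\{1,1-\beta_j\}$. Let $\alpha_j$ be the smallest allowed value, which is nonincreasing in $j$. At $b=0$, only options with $\alpha=0$ are allowed. A slot costs $w_k\Delta$, plus $\beta_j\Delta$ if it has a request in class $j$.

For stationary state–option frequencies of sensor $k$, let $c_k$ be the average cost, $\nu_k$ the update rate, and $x_{kj}$ the rate of class-$j$ requests. All three are linear in the frequencies. Consider the linear program
$$(\mathbf{P2})\qquad V=\min\sum_kc_k\quad\text{subject to}\quad\sum_k\nu_k\le M-\sigma,\qquad\sum_kx_{kj}\le\delta_j\ \ (j<L).$$
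Idling is feasible. Since $1-\beta_j\le\alpha$, for every $\theta$ we have
$$\rho\,\mathbb E[\Delta\mathbf 1_{\{\Delta\le\theta\}}]\le c+\mathbb E[d\Delta\mathbf 1_{\{\Delta\le\theta\}}],\qquad\text{and hence}\quad\rho\,\mathbb E\Delta\le c+1. \tag{4}$$

### C. Structural Properties

Let $\mu\ge0$ and $\omega_j\ge0$ be optimal multipliers for the two types of constraints, with $\omega_L=0$. Let $\mathcal L_k$ be the minimum of $c_k+\mu\nu_k+\sum_j\omega_jx_{kj}$. By duality,
$$V=\sum_k\mathcal L_k-\mu(M-\sigma)-\sum_{j<L}\omega_j\delta_j. \tag{5}$$

For a function $h(b,\Delta)$, define
$$\tilde h(b,\Delta)=(1-\lambda)h(b,\Delta)+\lambda h(\min\{b+1,B\},\Delta),$$
$$G(b,\Delta)=\mu+\tilde h(b-1,1)-\tilde h(b,\Delta^+).$$
We set $G(0,\Delta)=\infty$ and $0\cdot\infty=0$. The quantity $G$ is the net future cost of updating now. The Bellman operator is
$$(\mathcal Th)(b,\Delta)=\tilde h(b,\Delta^+)+w\Delta+\Psi(\Delta,G(b,\Delta)),$$
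where
$$\Psi(\Delta,x)=\min\{x,0\}+p\,\Phi(\Delta,x^+),\qquad\Phi(\Delta,x)=\min_j(\omega_j+\beta_j\Delta+\alpha_jx).$$

**Lemma 1.** *The equation $\mathcal L_k+h=\mathcal Th$ has a solution that is nonincreasing in $b$ and nondecreasing in $\Delta$, and for which $G$ is nonincreasing in both arguments. An optimal solution of (P2) uses only options that attain the minimum in $\mathcal Th$.*

*Proof.* See Appendix A.

**Remark 1.** The proof also applies with $w=0$ and $\Psi(\Delta,x)=\mathbb E\min\{r\Delta,x\}$, whose slope in $x$ is $\Pr(r\Delta>x)$. This is the per-sensor Lagrangian problem of [1]. There it is optimal to update exactly when $r\Delta>G(b,\Delta)$, which is a threshold rule in each of $r$, $b$, and $\Delta$.

The next lemma shows that the reserved bandwidth $\sigma$ is cheap relative to $V$, however small $V$ is.

**Lemma 2.** *We have $\mu\sqrt M=O(V)$, and hence $\mu\sigma=O(\varepsilon)V$.*

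*Proof.* See Appendix B.

Program (P2) is not a relaxation of (P1). In particular, a real sensor keeps its energy when it is blocked, whereas a virtual sensor in a high class does not. The next theorem bounds the effect of all such differences.

**Theorem 1.** *For every network, $V\le(\gamma+O(\varepsilon))X^\star+O(\varepsilon^{-17})\Lambda$.*

*Proof.* See Appendix C.

## IV. Low-Complexity Algorithm Design

We now define the policy $\tilde\pi$. It solves (P2) and idles until all batteries are full. It then divides time into frames $0,1,2,\dots$ of $n$ slots, and also idles in frame 0.

Each sensor has a virtual copy that follows the stationary policy given by (P2). The copies start independently from their stationary distributions. They run one frame late: *round* $f\ge1$ takes place during frame $f$, and advances each copy through the slots of frame $f-1$ using the true energy arrivals of those slots. A round consists of the following three procedures, which run concurrently.

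### A. Linking Real and Virtual Requests

For a light sensor, put $q=1-(1-p)^n$. If its first request in frame $f$ arrives in the $i$th slot, declare that request *live* with probability
$$\frac{(1-np)\,q}{np\,(1-p)^{i-1}}\le1 .$$
A live request therefore occurs with probability $(1-np)q$, and its position in the frame is uniform.

When a live request appears, draw the round's $n$ virtual request indicators as i.i.d. Bernoulli($p$) variables conditioned on not all being zero. Advance the copy to its first virtual request and draw its option. If the class is $j<L$, the live request becomes a *bid* of class $j$.

If no live request appears, draw the indicators at the end of the frame. Use the same conditional law with probability $npq/(1-(1-np)q)$, and take all zeros otherwise. Unconditionally, the indicators are then i.i.d. Bernoulli($p$). Heavy sensors never bid.

### B. Contention Procedure

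Let $nx'_{kj}$ be the probability that a stationary copy has a virtual request within $n$ slots and puts the first one in class $j$. Then $x'_{kj}\le x_{kj}$.

In each slot, add $\mathrm{Poi}(\delta_j-\sum_kx'_{kj})$ dummy bids to each low class $j$. Sort the slot's bids by increasing class, breaking ties uniformly at random. The first $M$ bids are *unblocked*.

- An unblocked high-class bid is *granted*.
- Each low class $j$ has a pool of tokens, which is empty at the start of the frame. Each of its bids in turn adds a token with probability $1-\beta_j$. If that bid is unblocked and the pool is then nonempty, it takes a token and is *granted*.

At the end of the frame, the remaining tokens of each class go to a uniformly random set of its ungranted bids, one each. The virtual coin of a low-class bid is a success exactly when the bid holds a token. All copies then finish the round with fresh randomness. Note that a granted bid always causes a virtual update.

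### C. Transmission Procedure

A sensor is *admitted* in round $f$ if it is not *barred* and its copy updates at least once in that round. An admitted sensor transmits once. If its bid is granted, it transmits in the slot of the bid. Otherwise it joins a queue at the end of frame $f$. In each slot, all unused budget serves the queue.

A frame is *clear* if the queue is empty at its end, before new sensors join. For an admission in round $f$, define:

- $t$, the slot of the round's first virtual update, which lies in frame $f-1$;
- $f'$, the first clear frame after frame $f$;
- $f''$, which equals $f'$ if the sensor harvests nothing from slot $t$ through the end of frame $f'$, and otherwise is the first frame after $f'$ in which it harvests.

The sensor is then barred in rounds $f+1,\dots,f''+1$. A barred sensor continues to bid, so the first two procedures do not depend on the third.

**Proposition 1.** *The policy $\tilde\pi$ is causal and satisfies the transmission and energy constraints in every slot.*

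*Proof.* See Appendix D.

## V. Approximation Guarantee of the Proposed Policy

The *record* of a sensor consists of its virtual trajectory (states, requests, options, coins, and energy arrivals), the rounds in which it has a live request, and the real slots of its high-class bids. It omits the real slots of its low-class bids.

**Lemma 3.** *The records of different sensors are independent. Each virtual trajectory has the stationary law given by (P2).*

*Proof.* See Appendix E.

**Lemma 4.** *Given a sensor's record up to a class-$j$ bid, excluding that bid's coin, the bid is ungranted with probability at most $(1+O(\varepsilon))\beta_j$.*

*Proof.* See Appendix F.

**Lemma 5.** *For each sensor and each round $f$, there is a random variable $W_f$, independent of that sensor's record, such that $f'-f\le W_f$ and $\mathbb EW_f^2=O(\varepsilon^{-6})$.*

*Proof.* See Appendix G.

For a given sensor, let $\Delta^{\rm r}_f$ be its real age at the start of frame $f$, and $\Delta^{\rm v}_f$ its virtual age at the start of round $f$. Define its *lag* as
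$$Y_f=\begin{cases}\Delta^{\rm r}_f,&\text{if the sensor is barred in round }f,\\ \big(\Delta^{\rm r}_f-(1+\varepsilon)\Delta^{\rm v}_f\big)^+,&\text{otherwise.}\end{cases}$$

**Lemma 6.** *For every sensor, $\limsup_{T}\frac1T\sum_{f\le T}\mathbb EY_f=O(\varepsilon^{-19})$.*

*Proof.* See Appendix H.

**Theorem 2.** *For every network and initial state, $X_{\tilde\pi}\le(1+O(\varepsilon))V+O(\varepsilon^{-19})\Lambda$.*

*Proof.* See Appendix I.

**Theorem 3 (main result).** *There is an absolute constant $C$ with the following property. For every network of Section II and every $\varepsilon\in(0,1]$, one can compute a feasible policy $\tilde\pi$ such that*
$$A_{\tilde\pi}\le\begin{cases}(1+\varepsilon)A^\star+C\varepsilon^{-19},&\text{if }\rho_k\Delta^{\max}\ge1\text{ for all }k,\\(2+\varepsilon)A^\star+C\varepsilon^{-19},&\text{in general.}\end{cases}$$
*The computation, and the expected number of operations and random draws per slot, are polynomial in $K$, $N$, $\max_kB_k$, $\Delta^{\max}$, $1/\varepsilon$, and the bit length of the probabilities.*

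*Proof.* Combine Theorems 1 and 2, and rescale $\varepsilon$. Program (P2) has $O(KDL\max_kB_k)$ variables, with $L=O(\varepsilon^{-1}\log(D/\varepsilon))$. The numbers $x'_{kj}$ are obtained from $n$ steps of each copy's forward recursion. By (3), a slot has at most $\varepsilon^{-2}\sqrt M$ dummy bids on average. ∎

**Corollary 1.** *In polynomial time one can achieve $A_{\tilde\pi}=O(A^\star)$ for every network, and $A_{\tilde\pi}\le A^\star+O((A^\star)^{19/20})$ whenever $\rho_k\Delta^{\max}\ge1$ for all $k$.*

*Proof.* For the first claim, fix $\varepsilon$ and use $A^\star\ge1$. With a small fixed $\varepsilon$, Theorems 1 and 2 also show that $\hat A=1+V/\Lambda$ is within a constant factor of $A^\star\le\Delta^{\max}$. For the second claim, rerun the algorithm with $\varepsilon$ of order $\hat A^{-1/20}$. ∎

## VI. Comparison with the Time-Average Relaxation

The relaxation in [1] requires only that the average number of transmissions be at most $M$. The following networks, which satisfy our cap condition, show that it cannot certify a bounded ratio.

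**Proposition 2.** *Let $K\ge2$, $N=M=1$, $B_k=\lambda_k=1$, $\rho_k=\Lambda/K$ with $\Lambda\le1/2$, and $D\ge K/\Lambda$. Then:*

1. *The time-average relaxation has age one per request, attained by polling exactly the requested sensors.*
2. *$A^\star=\Theta(1+\Lambda K)$.*
3. *Every feasible policy that polls only requested sensors has $A_\pi=\Omega(K)$.*

*Proof.* See Appendix J.

At $\Lambda=1/2$, the relaxation underestimates $A^\star$ by a factor $\Omega(K)$. At $\Lambda=1/K$, every truncation of the relaxed policy in part 1 has ratio $\Omega(K)$, as does the request-aware greedy policy of [1]. A bounded ratio therefore requires refreshing some sensors that nobody is currently requesting.

## VII. Conclusion

On-demand AoI scheduling in the model of [1] has a polynomial-time constant-factor approximation for every network. When the age cap is at least each sensor's mean time between requests, the factor can be made $1+\varepsilon$, at the price of an additive number of slots that depends only on $\varepsilon$. It remains open whether the additive term can be removed, and whether the factor $1+\varepsilon$ is attainable for smaller caps.

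## Appendix

### A. Proof of Lemma 1

For a function $h$, put $\xi(b,\Delta)=h(b,\Delta)-h(b+1,\Delta)$ for $b<B$, and $\xi(B,\cdot)=0$. Call $h$ *regular* if $h$ and $\xi$ are nondecreasing in $\Delta$, and $\xi(b+1,D)\le\xi(b,1)$ for all $b<B$. Regularity implies $\xi\ge0$.

Suppose that $h$ is regular. Then so is $\tilde h$, because its differences are $\tilde\xi(b,\Delta)=(1-\lambda)\xi(b,\Delta)+\lambda\xi(b+1,\Delta)$. Set $\tilde\xi(-1,1)=\infty$. Fix $b<B$ and put $o(\Delta)=\mu+\tilde h(b,1)-\tilde h(b,\Delta^+)$, which is nonincreasing. Then
$$G(b+1,\Delta)=o(\Delta)+\tilde\xi(b,\Delta^+),\qquad G(b,\Delta)=o(\Delta)+\tilde\xi(b-1,1).$$
Hence $G$ is nonincreasing in $b$. It is nonincreasing in $\Delta$ by its definition.

Next we show that $\mathcal Th$ is regular. It is nondecreasing in $\Delta$, since the total cost of each option is. Let $\bar\alpha(\Delta,x)\in[0,1]$ be the right derivative of $\Psi$ in $x$. It is nonincreasing in $x$ by concavity. It equals one for $x<0$ and vanishes for large $x$. It is also nondecreasing in $\Delta$: raising $\Delta$ can only move a minimizer in $\Phi$ toward smaller $\beta_j$, and hence toward larger $\alpha_j$.

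The differences of $\mathcal Th$ are
$$\xi_{\rm new}(b,\Delta)=\tilde\xi(b,\Delta^+)+\int_{G(b+1,\Delta)}^{G(b,\Delta)}\bar\alpha(\Delta,x)\,dx=\int_0^{\tilde\xi(b-1,1)}\max\Big\{\mathbf 1_{\{y<\tilde\xi(b,\Delta^+)\}},\ \bar\alpha(\Delta,o(\Delta)+y)\Big\}\,dy .$$
The last integrand is nondecreasing in $\Delta$. Moreover, $\tilde\xi(b,1)\le\xi_{\rm new}(b,\Delta)\le\tilde\xi(b-1,1)$. These two facts give regularity.

By value iteration, every discounted value function $v$ is therefore regular. Copying options gives $v(B,D)-v(B,1)\le\rho D^2$. Idling until the battery is full gives $v(0,D)-v(B,D)\le\rho DB/\lambda$. The span of $v$ is thus bounded uniformly in the discount factor. Letting that factor tend to one along a subsequence yields a regular $h$ for which $\mathcal Th-h$ is constant.

Finally, average this equation against any stationary frequencies. Their priced cost is at least the constant, with equality exactly when they use only minimizing options. So the constant is $\mathcal L_k$. The last claim follows because an optimal solution of (P2) attains every $\mathcal L_k$. ∎

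### B. Proof of Lemma 2

Assume $\mu>0$, so that $\sum_k\nu_k=M-\sigma$. We bound the rates of three kinds of updates, which together cover all updates.

*1) Updates without a request.* Suppose that a sensor makes these at rate $z>0$. We show that $z\le c/\mu$. Put $F(\Delta)=w\Delta+p\,\Phi(\Delta,0)$ and $F'(\tau)=F(\tau+1)-F(\tau)\ge0$.

Let $a$ be the least age at which such an update occurs, say in state $(b,a)$. Then $G(b,a)\le0$. For $b'\ge b$, updating with certainty in state $(b',a^+)$ gives
$$\mathcal L+h(b',a^+)\le F(a^+)+\mu+\tilde h(b-1,1).$$
Averaging over the energy arrival gives $\mathcal L\le F(a^+)+G(b,a)\le F(a^+)$. On the other hand, $\mathcal L\ge\mu\nu+\mathbb EF(\Delta)$.

For $\tau<a^+$, the probability $\Pr(\Delta=\tau)$ is the rate of inter-update intervals of length at least $\tau$, so it lies in $[z,\nu]$. Hence
$$\mu\nu\le F(a^+)-\mathbb EF(\Delta)\le\sum_{\tau<a^+}F'(\tau)\Pr(\Delta\le\tau)\le\nu\sum_{\tau<a^+}\tau F'(\tau). \tag{6}$$

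Let $j$ be a class used at age $\tau$, and let $i$ be the smallest minimizer in $\Phi(\tau,0)$. Then $j\ge i$. For $G\le0$, this holds because $j$ is itself a minimizer. For $G>0$, any $j<i$ has $\alpha_j\ge\alpha_i$ and is strictly worse than $i$, or is infeasible.

Thus $F'(\tau)\le w+p\beta_i\le w+p\beta_j$, so a slot at age $\tau$ costs at least $\tau F'(\tau)$ on average. By (6), $c\ge z\sum_{\tau<a^+}\tau F'(\tau)\ge z\mu$.

*2) Updates at age at most $\theta=\mu/6$.* Let $S$ be a sensor's rate of these updates. A minimizing option with $\alpha>0$ requires $G\le\Delta$, since otherwise idling is strictly better. So at any update,
$$\mu\le\Delta+\tilde h(b-1,\Delta^+)-\tilde h(b-1,1).$$

To bound the difference on the right, let a sensor that starts at age $\Delta^+$ copy the options of the optimal sensor that starts at age one with the same battery level. Use the same randomness for both. Their ages differ by at most $\Delta$. Their states coincide after the next update or after $D$ slots.

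By the Bellman equation, the difference is at most the expected extra cost of the older sensor. Slots in which the younger age is below $\Delta$ contribute at most $\rho\Delta^2$. In any other slot, the extra cost is at most the younger sensor's own unpriced cost. Therefore
$$\mu\le\Delta+\rho\Delta^2+\mathbb E[\text{cost of the next inter-update interval}].$$

Sum this over the updates at age at most $\theta$. An interval that ends at age $\Delta$ passes through ages whose sum is at least $\Delta^2/2$. Using (4), we obtain
$$\mu S\le\theta S+2\rho\,\mathbb E[\Delta\mathbf 1_{\{\Delta\le\theta\}}]+c\le3\theta S+3c .$$
Thus $S\le6c/\mu$.

*3) Updates on a request at age above $\theta$.* Their total rate is at most $u=\sum_kp_k\Pr(\Delta_k>\theta)$. Class $j$ holds at most $\delta_j$ of this request rate, so (2) gives $V\ge\theta\psi(u)$.

The three bounds give $M-\sigma\le u+7V/\mu$. Since $\psi$ is nondecreasing and 1-Lipschitz, $\psi(M)\le\sigma+13V/\mu$. By Stirling's bound, $\psi(M)=M^{M+1}e^{-M}/M!\ge\sqrt M/e$. Since $\sigma\le2\varepsilon\sqrt M$, the lemma follows. ∎

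### C. Proof of Theorem 1

Problem (P1) is a finite MDP, so some stationary policy, started from a stationary distribution, attains $X^\star$ [18]. All expectations in this proof refer to that process. Let $X_k^\star$ and $\nu_k^\star$ be the excess cost and the update rate of sensor $k$.

*1) Assigning classes.* An *item* is a triple $i=(k,b,\Delta)$ with $k$ light. Write $p_i$, $\Delta_i$, and $G_i$ for the associated values. Let $m_i$ be the probability that sensor $k$ is in state $(b,\Delta)$ and is requested. Let $y_i$ be the probability that, in addition, it transmits.

Fix a set $I$ of items. Given all battery levels and ages, the number of requested items in $I$ is a sum of independent Bernoulli variables. A Bernoulli($p$) variable can be coupled with a $\mathrm{Poi}(p)$ variable so that its expected excess over the latter is at most $p^2$. The function $\varphi(u)=u-\psi(u)=\mathbb E\min\{\mathrm{Poi}(u),M\}$ is concave, so Jensen's inequality gives
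$$\sum_{i\in I}y_i\le\varphi\Big(\sum_{i\in I}m_i\Big)+\sum_{i\in I}p_im_i .$$
Hence the vector $y_i^-=(y_i-p_im_i)^+$ lies in the polymatroid of the nondecreasing submodular function $I\mapsto\varphi(\sum_Im_i)$.

By Edmonds' theorem [19], a polymatroid is the convex hull of its greedy vectors. A greedy vector orders a subset of the items, gives each its marginal increment, and gives zero to all others. Here, this means that each ordered item gets an interval of length $m_i$, the intervals are disjoint, and the item's value is the integral of $1-H$ over its interval.

Split each such interval among the classes $[u_{j-1},u_j)$, put the remaining items in class $L$, and take the convex combination. This gives masses $\hat x_{ij}\ge0$ with $\sum_j\hat x_{ij}=m_i$ and $\sum_i\hat x_{ij}\le\delta_j$. By (2), the loss $\ell_i=\sum_j\beta_j\hat x_{ij}$ satisfies
$$m_i-y_i\le\ell_i\le(1+2\varepsilon)(m_i-y_i+p_im_i)+m_i/D. \tag{7}$$

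*2) Cost of the assignment.* Fix a sensor, and let sums over $i$ run over its items. Put $\hat c=w\,\mathbb E\Delta+\sum_i\ell_i\Delta_i$. We claim that
$$\hat c\le(1+O(\varepsilon))X_k^\star+O(\varepsilon^{-17})\rho. \tag{8}$$

For a light sensor, (1) gives $\rho\,\mathbb E\Delta\le X^\star_k+1+w\,\mathbb E\Delta$, and so $\rho\,\mathbb E\Delta\le2(X_k^\star+1)$. By (7), $\hat c\le(1+2\varepsilon)X_k^\star+2\rho^2\mathbb E\Delta+\rho$, which proves (8).

For a heavy sensor, $\hat c=\rho\,\mathbb E\Delta$. Put $R=(1+\rho)/\varepsilon\le2\varepsilon^{-17}\rho$. Since $\mathbb Er^2\le\rho+\rho^2$,
$$\mathbb E[rd\Delta]\le R\,\mathbb E[d\Delta]+\mathbb E[r\mathbf 1_{\{r>R\}}]\,\mathbb E\Delta\le R+\varepsilon\hat c .$$
Thus $\hat c\le X_k^\star+R+\varepsilon\hat c$, which again proves (8).

*3) Comparison with the dual.* Average the Bellman equation over the optimal process. Stationarity gives
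$$\mathcal L_k=\mu\nu_k^\star+w\,\mathbb E\Delta+\mathbb E[\Psi(\Delta,G)-dG]\le\mu\nu_k^\star+w\,\mathbb E\Delta+\sum_i\big[m_i\Phi(\Delta_i,G_i^+)-y_iG_i^+\big].$$

If $G_i\ge\Delta_i$, use class $L$ in $\Phi$. The bracket is then at most $\ell_i\Delta_i-y_i(G_i-\Delta_i)$. If $G_i<\Delta_i$, use class $j$ with weight $\hat x_{ij}$. The resulting update mass is
$$\sum_j\alpha_j\hat x_{ij}=m_i-\ell_i+\sum_{j\text{ high}}\beta_j\hat x_{ij}\le y_i+\min\{\ell_i,\eta m_i\}.$$
It follows that
$$\mathcal L_k\le\mu\nu_k^\star+\sum_{i,j}\omega_j\hat x_{ij}+\hat c+\Theta-S, \tag{9}$$
where
$$\Theta=\sum_{i:\,G_i<\Delta_i}G_i^+\min\{\ell_i,\eta m_i\},\qquad S=\sum_iy_i(G_i-\Delta_i)^+ .$$
We always have $\Theta\le\hat c$, which suffices for $\gamma=2$. Heavy sensors have $\Theta=0$.

*4) Bounding $\Theta$ under the cap condition.* Suppose that the sensor is light and $\rho\Delta^{\max}\ge1$. Then $pD\ge1/2$ and $D\ge4/\varepsilon$. Splitting the items according to whether $G_i\le\varepsilon\Delta_i$ gives
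$$\Theta\le\varepsilon\hat c+\eta\,p\,\mathbb E[\Delta\mathbf 1_{\{G>\varepsilon\Delta\}}].$$

Within an inter-update interval, $b$ and $\Delta$ never decrease, so $G$ never increases by Lemma 1. The slots with $G>\varepsilon\Delta$ therefore form an initial segment of the interval. Let $a$ be its last age. Segments with $a<4/\varepsilon$ contribute at most $4p/\varepsilon$ in total to $p\,\mathbb E[\Delta\mathbf 1_{\{G>\varepsilon\Delta\}}]$.

Consider a segment with $a\ge4/\varepsilon$. Its slots of age below $D$ contribute at most $pa^2$. In slots of age $D$, replace $p$ by the request indicator, which leaves the expectation unchanged. Requested slots without an update then contribute at most $\sum_i(m_i-y_i)\Delta_i\le\hat c$ per unit time. Each segment has at most one slot with an update, and it contributes $D\le2pD^2=2pa^2$.

In the same segment, every slot of age at most $\varepsilon a/2$ has $G\ge2\Delta$. These ages sum to at least $\varepsilon^2a^2/32$. Taking time averages gives
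$$p\,\mathbb E[\Delta\mathbf 1_{\{G>\varepsilon\Delta\}}]\le4p/\varepsilon+\hat c+96\,\varepsilon^{-2}p\,\mathbb E[\Delta\mathbf 1_{\{G\ge2\Delta\}}].$$
Writing $m_i=(m_i-y_i)+y_i$ shows that $p\,\mathbb E[\Delta\mathbf 1_{\{G\ge2\Delta\}}]\le\hat c+S$. Since $\eta=\varepsilon^3$, we obtain $\Theta-S\le O(\varepsilon)\hat c+\rho$ for $\varepsilon\le1/96$.

*5) Conclusion.* Sum (9) over the sensors. Use $\sum_k\nu_k^\star\le M$, the class capacities, (5), and (8) to get
$$V\le\mu\sigma+(\gamma+O(\varepsilon))X^\star+O(\varepsilon^{-17})\Lambda .$$
Lemma 2 absorbs the term $\mu\sigma$. ∎

### D. Proof of Proposition 1

Whether a sensor is barred is known at the start of each round. An unbarred sensor with a granted bid is certain to be admitted. Hence the policy is causal. At most $M$ bids are granted per slot, and the queue uses only the remaining budget.

Write $b^{\rm r}$ and $b^{\rm v}$ for the real and virtual battery levels at the same slot index. We show by induction that $b^{\rm r}\ge b^{\rm v}$ at the start of frame $f-1$ whenever the sensor is unbarred in round $f$. This holds initially, and it persists while the real sensor is silent.

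Consider an admission in round $f$. All earlier transmissions precede frame $f-1$, so $b^{\rm r}(t)\ge b^{\rm v}(t)\ge1$. From slot $t+1$ until the real transmission, the battery recursion gives $b^{\rm r}\ge\min\{b^{\rm v}+1,B\}\ge1$. The transmission is therefore feasible. It occurs by the end of frame $f'$, and afterwards $b^{\rm r}\ge\min\{b^{\rm v},B-1\}$.

Suppose that nothing was harvested from slot $t$ through frame $f'$. Then the real sensor has spent one unit and the copy at least one, so $b^{\rm r}\ge b^{\rm v}$ at the end of frame $f'$. Otherwise, the first arrival after frame $f'$ restores $b^{\rm r}\ge b^{\rm v}$. In both cases the inequality holds at the start of frame $f''+1$, as required for round $f''+2$. ∎

### E. Proof of Lemma 3

We use induction on the rounds. The energy arrivals used in round $f$ were not used by the linking or contention procedures of any earlier round. Given the earlier records, the linking procedure acts independently across sensors and generates virtual requests with the correct law. The real position of each live request is uniform and independent of the virtual data.

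Condition on all these data except the positions of the low-class bids. Condition also on the number of dummy bids in each class over the whole frame. The positions of all low-class bids, including the dummies, are then i.i.d. uniform. The law of the outcome is therefore invariant under permutations of the bids within any one class.

If low class $j$ has $Q_j$ bids, it creates a $\mathrm{Bin}(Q_j,1-\beta_j)$ number of tokens, independently across classes. Every token is handed out. By the invariance, given these numbers, the sets of token holders are independent uniform subsets. A uniform subset of binomial size has i.i.d. membership indicators.

So the virtual coins are independent and have the correct success probabilities, conditionally on all the data fixed above. The rest of the round uses fresh independent randomness. ∎

### F. Proof of Lemma 4

By Lemma 3, the other sensors bid independently of one another and of the given record. Sensor $k$ bids at most once per frame. It does so in a given slot and class $j$ with probability $(1-np_k)x'_{kj}$.

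A Poisson process with intensity $x'_{kj}$ for each slot and each class $j<L$ has total intensity $s\le np_k$. It is nonempty with probability at least $(1-np_k)s$. Choosing one of its points uniformly and then thinning reproduces the sensor's bid. We can therefore regard all other bids, including the dummies, as a subset of a Poisson process with intensity $\delta_j$ per slot in each class $j$.

A high-class bid is ungranted only if its slot has at least $M$ other bids of class at most $j$. This has probability at most $H(u_j)\le\beta_j$.

Now let $j$ be low, and write $\delta=\delta_j$ and $\beta=\beta_j$. Let $U$ be the number of ungranted class-$j$ bids in the frame. Consider the last unblocked class-$j$ bid that found the pool empty, if there is one. Up to and including that bid, the number of ungranted bids equals the number of failed token tosses. After it, only blocked bids are ungranted. Hence
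$$U\le2+\max_{1\le s\le n}\Big(\sum_{i\le s}T_i+\sum_{i\ge s}Z_i\Big).$$
Here $T_i$ and $Z_i$ count the failed tosses and the blocked class-$j$ bids in slot $i$ of the Poisson process. Both counts can only grow when bids are added, and the term 2 accounts for the given bid.

Each of the two sequences is i.i.d. with variance at most $\delta+\delta^2$. Their means are $\delta\beta$ and $\psi(u_j)-\psi(u_{j-1})\le\delta\beta$. Doob's inequality and (3) give
$$\mathbb EU\le2+(n+1)\delta\beta+4\sqrt{n(\delta+\delta^2)}=n\delta\,(\beta+O(\varepsilon^4)).$$

The total number $Q$ of class-$j$ bids has mean at least $(1-\varepsilon^4)n\delta$ and variance at most $n\delta$. Since $n\delta\ge\varepsilon^{-8}/4$, Chebyshev's inequality gives $\Pr(Q<(1-\varepsilon)n\delta)=O(\varepsilon^6)$. By the symmetry used in Appendix E, the given bid is ungranted with probability
$$\mathbb E[U/Q]\le\frac{\beta+O(\varepsilon^4)}{1-\varepsilon}+O(\varepsilon^6).$$
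This is at most $(1+O(\varepsilon))\beta$, because $\beta\ge\varepsilon^3$. ∎

### G. Proof of Lemma 5

Fix sensor $k$. Call a virtual update *linked* if it occurs at the virtual request of a bid. For $s,l\ge1$, define two quantities that involve only the sensors other than $k$.

- $Z_{s,l}$ is the number of sensors with a linked update in rounds $s+1,\dots,s+l$, or an unlinked update in rounds $s,\dots,s+l-1$.
- $R_s$ is the number of their low-class bids in frame $s$, plus the sum over that frame's slots of (the number of their high-class bids minus $M$)$^+$.

Both are functions of the other sensors' records.

Suppose that frame $s$ is clear and frames $s+1,\dots,s+l$ are not. Then those $l$ frames contain $nlM$ transmissions. By the barring rule, they come from distinct sensors. Each of these sensors other than $k$ is counted in $Z_{s,l}$ or had an ungranted bid in round $s$. Sensor $k$ transmits at most once, and its bid in round $s$ blocks at most one further high-class bid. Thus
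$$nlM\le Z_{s,l}+R_s+2. \tag{10}$$

Let $W_f$ be one plus the largest $l$ such that (10) holds for some $s$ with $s\le f<s+l$. Set $W_f=1$ if there is no such $l$. Frame 1 is clear, so taking $s$ to be the last clear frame up to $f$ shows that $f'-f\le W_f$. By Lemma 3, $W_f$ is independent of the record of sensor $k$.

Also by Lemma 3, $Z_{s,l}$ is a sum of independent indicators. All rounds have the same law, so its mean is at most $nl(M-\sigma)$. The Chernoff bound gives
$$\Pr\big(Z_{s,l}\ge nl(M-\sigma/2)\big)\le e^{-nl\sigma^2/(8M)}\le e^{-\varepsilon^2nl/8}.$$

For $R_s$, use the Poisson domination of Appendix F together with (3). In $\mathbb Ee^{R_s/\sqrt M}$, each slot contributes a factor of at most $1+e$ from the high classes and at most $e^{2\varepsilon^{-2}}$ from the low classes. Therefore
$$\Pr(R_s+2\ge nl\sigma/2)\le\exp\big(3n\varepsilon^{-2}+2-\varepsilon nl/2\big).$$

For $l\ge20\varepsilon^{-3}$, event (10) thus has probability at most $2e^{-l}$. There are at most $l$ choices of $s$ for each $l$, so a union bound gives $\mathbb EW_f^2=O(\varepsilon^{-6})$. ∎

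### H. Proof of Lemma 6

Consider an admission in round $f$, and put $\tau_f=f''+2-f$. We sum the lags from round $f+1$ through the next admission.

The transmission occurs in one of the frames $f,\dots,f'$. The barred rounds therefore contribute at most $(f'-f)\Delta^{\rm r}_f+n\tau_f^2$.

Let $i\ge f+\tau_f$ be an unbarred round, up to and including the next admission. The copy has not updated in rounds $f+\tau_f,\dots,i-1$. Hence
$$\Delta^{\rm r}_i\le\min\{D,(i-f)n\},\qquad\Delta^{\rm v}_i\ge\min\{D,(i-f-\tau_f)n\}.$$
It follows that $\Delta^{\rm r}_i\le\Delta^{\rm v}_i+n\tau_f$, and that $Y_i=0$ once $i-f-\tau_f\ge\tau_f/\varepsilon$. These rounds contribute at most $2n\tau_f^2/\varepsilon$.

The same argument for the previous admission gives $\Delta^{\rm r}_f\le\Delta^{\rm v}_f+n\tau_{\rm prev}$. Also $(f'-f)\tau_{\rm prev}\le(\tau_f^2+\tau_{\rm prev}^2)/2$. Before the first admission, the virtual age reaches $D$ within $D$ rounds, so the initial state contributes only a term with finite mean that does not grow with $T$. Up to that term,
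$$\sum_{f\le T}Y_f\le\sum_{f\le T}\mathbf 1_{\{\text{admitted in }f\}}\big(W_f\Delta^{\rm v}_f+4n\tau_f^2/\varepsilon\big). \tag{11}$$

The age at a round's first virtual update is at least $\Delta^{\rm v}_f$. So (1) gives
$$\mathbb E\big[\Delta^{\rm v}_f\mathbf 1_{\{\text{virtual update in round }f\}}\big]\le n. \tag{12}$$
By Lemma 5, the first term of each summand in (11) has mean $O(n\varepsilon^{-3})$.

For the second term, note that $\tau_f\le W_f+2+(f''-f')$. An admission with $f''>f'$ requires a virtual update in round $f$, and an energy arrival among the $n(W_f+2)$ slots starting at $t$. By (1), the first event has probability at most $n\lambda$. The arrivals from slot $t$ onward are independent of that update, and $W_f$ is independent of the record. Hence
$$\Pr(\text{admitted in }f,\ f''>f')\le\min\{1,\ (n\lambda)^2(\mathbb EW_f+2)\}.$$

On this event, given the history through frame $f'$, the variable $f''-f'$ is geometric with parameter $1-(1-\lambda)^n\ge\min\{1,n\lambda\}/2$. Its second moment is at most $8/\min\{1,n\lambda\}^2$. The dependence on $\lambda$ cancels, and
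$$\mathbb E\big[\mathbf 1_{\{\text{admitted in }f\}}\tau_f^2\big]=O(\varepsilon^{-6}).$$
Each summand in (11) therefore has mean $O(n\varepsilon^{-7})=O(\varepsilon^{-19})$. ∎

### I. Proof of Theorem 2

The initial idle period has finite mean and does not affect the average cost. Fix a sensor, and let $Q_f$ be its number of real requests in frame $f$. The real age stays below $\Delta^{\rm r}_f+n$ during the frame, and a granted bid of an unbarred sensor is served fresh. The excess cost of the frame is therefore at most
$$Q_f(Y_f+n)+(1+\varepsilon)\Delta^{\rm v}_f\big(Q_f-\mathbf 1_{\{\text{live}\}}\big)+(1+\varepsilon)\Delta^{\rm v}_f\mathbf 1_{\{\text{live, not granted}\}}. \tag{13}$$

The frame's requests and its live indicator are independent of $(Y_f,\Delta^{\rm v}_f)$. So the first term of (13) has mean $n\rho(\mathbb EY_f+n)$.

For a heavy sensor, the second term has mean $(1+\varepsilon)nc$, and the third term vanishes.

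For a light sensor, $\mathbb E[Q_f-\mathbf 1_{\{\text{live}\}}]=n\rho-(1-np)q\le2n^2\rho^2$. By (4), the second term has mean at most
$$4n^2\rho(c+1)\le4\varepsilon^4nc+4n^2\rho .$$

For the third term, let $J$ be the class of the round's first virtual request. Lemma 4, together with $\beta_L=1$, bounds its mean by
$$(1+O(\varepsilon))\,\mathbb E\big[\Delta^{\rm v}_f\,\beta_J\mathbf 1_{\{\text{virtual request in round }f\}}\big].$$
If no virtual update precedes that request in the round, then $\Delta^{\rm v}_f$ is at most the age at the request. This case contributes at most $nc$ to the expectation. After a virtual update, a request follows within the round with probability at most $np$. By (12), the other case contributes at most $n^2p$.

Divide by $n$, average over the frames, and apply Lemma 6. The excess cost of sensor $k$ is at most $(1+O(\varepsilon))c_k+O(\varepsilon^{-19})\rho_k$. Summing over $k$ completes the proof. ∎

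### J. Proof of Proposition 2

Write $p=\Lambda/K$. All batteries are full from the second slot onward. Polling exactly the requested sensors uses rate $\Lambda\le M$ and gives age one, which proves part 1.

A given pair of sensors is the entire requested set with probability $p^2(1-p)^{K-2}\ge p^2/2$. In that event, at least one of the two is not served. So the expected excess cost of a slot is at least
$$\frac{p^2}{2}\sum_{k<k'}\mathbb E\min\{\Delta_k,\Delta_{k'}\}. \tag{14}$$
After the first $K$ slots, the $i$th smallest age is at least $i$. Then (14) is at least $p^2(K^3-K)/12$, which gives $A^\star=\Omega(1+\Lambda K)$.

For the upper bound, serve one request whenever there is one, and poll in round-robin order in the other slots. A slot has no requests with probability at least $1/2$, so each long-run mean age is at most $2K$. A request goes unserved only if another sensor is requested in the same slot. That event has probability at most $\Lambda$ and is independent of the ages. Hence $A^\star\le1+2\Lambda K$, which proves part 2.

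If only requested sensors are polled, each age is at least the capped time since that sensor's last request. After $D$ slots,
$$\mathbb E\min\{\Delta_k,\Delta_{k'}\}\ge\sum_{\tau=0}^{D-1}(1-2p)^\tau\ge\frac1{4p}.$$
Then (14) is at least $\Lambda(K-1)/16$, which proves part 3. ∎
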